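# One Bit per Feature: Optimal Partitions for Partial Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Under concept drift, Invariant Risk Minimization (IRM) discards causal features whose weights vary. Partial invariance (P-IRM) recovers them by splitting the environments into cells and applying IRM within each cell. We ask how large the cells can be, and how many are needed, in the model of Choraria et al. (2023), where each weight is uniform on a finite set. For almost all $k$-element weight sets, a predictor that uses $n$ features is invariant on at most $\binom{n}{\lfloor n/2\rfloor}$ of the $k^n$ weight patterns, whatever the value of $k$. The bound is attained, and for $n\ge4$ only by Hamming spheres. We then give a single-letter formula for the exponent of the number of cells needed to reach any target risk. Finally, if the constraint may be violated by a superpolynomially but subexponentially small $\eta$, the largest cell holds a fraction $\eta^{(k-2)/(k-1)+o(1)}$ of the environments.

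## 1 Introduction

A model fitted by Empirical Risk Minimization (ERM) may rely on correlations that disappear after deployment. IRM (Arjovsky et al. 2019) guards against this by requiring one predictor to be optimal, given its representation, in every training environment. The requirement is costly when the causal weights themselves drift, because informative features are then removed along with spurious ones.

Choraria et al. (2023) therefore impose invariance only within a subset, or *cell*, of the environments. They point out a trade-off: a larger cell supplies more data but admits fewer invariant features. Their analysis recovers a feature by *freezing* it, that is, by choosing a cell on which its weight is constant. If the weight has $k$ possible values, freezing shrinks the cell by a factor $k$.

However, a predictor can be invariant on a cell where none of the weights is constant. This raises the question we study: **how much better than freezing can a partition be?** We find that, generically, it can save one bit per feature and no more. Theorem 1 determines the largest cells exactly. Theorem 2 determines the trade-off between risk and the number of cells, to first order in the exponent. Theorem 3 treats approximate invariance.

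Sec. 2 reviews earlier work, Sec. 3 states the results, Sec. 4 evaluates them on examples, and Sec. 5 discusses limitations. All proofs are in the Appendix.

## 2 Related Work

IRM builds on invariant causal prediction (Peters, Bühlmann, and Meinshausen 2016). Its failure modes were examined by Kamath et al. (2021) and Rosenfeld, Ravikumar, and Risteski (2021). Closest to us, Choraria et al. (2023) bound the probability that a Hamming-distance oracle freezes one chosen feature. Nguyen et al. (2026) learn invariances shared by subsets of domains, motivated by the monotone loss of information as domains are added. Goddard and Xiang (2026) use the term partial invariance for a factorization of the label distribution. To our knowledge, the optimal size and number of cells have not been determined before.

Our first question is of Littlewood–Offord type. Erdős (1945) proved that a hyperplane with nonzero coefficients contains at most $\binom n{\lfloor n/2\rfloor}$ points of a product of $n$ two-element sets. For $k$-element sets, the largest possible fraction has order $1/(k\sqrt n)$ and comes from arithmetic progressions (Leader and Radcliffe 1994; Juškevičius and Kurauskas 2019). We show that for generic sets Erdős's *count* remains valid, so the fraction is exponentially small when $k\ge3$. The difficulty is that the hyperplane is chosen after the sets. In the plane, the absence of collinear triples in generic grids is elementary, and a form of it is used by Bishnoi et al. (2023).

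Several of our tools are borrowed. The algebra behind Theorem 1 comes from the Lefschetz approach to Sperner theory (Stanley 1980). Hegedűs and Rónyai (2017) use monomial bases to bound hyperplane sections of the Boolean cube. The upper bound in Theorem 2 adapts random coding (Shannon 1959) through rejection sampling (Harsha et al. 2010). Theorem 3 uses an observation of Odlyzko (1988), a halving step as in Juškevičius and Kurauskas (2019), and a greedy selection in the spirit of Tao and Vu (2009). Its construction resembles real interference alignment (Motahari et al. 2014).

## 3 Theory

**Notation.** Boldface denotes random variables, and logarithms are natural. We write $H$ for entropy, $I$ for mutual information, $h$ for the binary entropy function, and $\|\cdot\|_0$ for the number of nonzero coordinates.

### 3.1 Invariant Risk Minimization

We use squared loss and population risks $R^e(f)=\mathbb E(f(\mathbf X)-\mathbf y^e)^2$. A square-integrable predictor $f$ is *invariant* in environment $e$ if it meets the IRM gradient constraint there:

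$$\mathbb E\big[f(\mathbf X)\,(f(\mathbf X)-\mathbf y^e)\big]=0. \tag{1}$$

Every feasible point of the bilevel IRM problem with a linear head satisfies (1), since rescaling an optimal head cannot reduce the risk. P-IRM on a cell minimizes the average risk over that cell, subject to (1) in each of its environments.

**Example 1.** Take two orthonormal features. Let the regression function be $x_1$ in one environment and $x_2$ in another. Neither weight is frozen. Yet $(x_1+x_2)/2$ satisfies (1) in both environments and explains half of the signal.

### 3.2 Model

We follow the generative model of Choraria et al. (2023). The features $\mathbf X\in\mathbb R^c$ satisfy $\mathbb E\mathbf X\mathbf X^\top=\mathrm{Id}$, and we take their law to be the same in all environments. The label is $\langle W,\mathbf X\rangle$ plus independent centered noise. We identify an environment with its weight vector, which is uniform on

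$$\Omega=A_1\times\dots\times A_c,\qquad A_j=\{u_{j,0},\dots,u_{j,k_j-1}\},\qquad 2\le k_j\le k .$$

The original model also has a feature with a fixed weight. Every cell learns that feature exactly, so we omit it.

Put $a(f)=\mathbb E[f(\mathbf X)\mathbf X]$, and say that $f$ *uses* feature $j$ if $a_j(f)\neq0$. For a linear predictor $\langle\Phi,\cdot\rangle$ we have $a(f)=\Phi$. Constraint (1) becomes

$$\langle a(f),W\rangle=\mathbb E f(\mathbf X)^2. \tag{2}$$

The *coverage* of $f$ is the fraction of $\Omega$ that satisfies (2).

**Lemma 1.** *On a nonempty cell $C$, the P-IRM solution is linear, and its weight vector $\Phi_C$ is the point of the affine hull of $C$ nearest to the origin. Its excess risk at $W\in C$ is $\|W-\Phi_C\|^2$. This is at most $\|W-b\|^2$ for every $b$ such that $\langle b,\cdot\rangle$ is constant on $C$.*

This is an affine counterpart of the convex-hull description of maximin effects (Meinshausen and Bühlmann 2015).

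**Assumption 1 (Genericity).** The ratios $\theta_{j,i}=(u_{j,i}-u_{j,0})/(u_{j,1}-u_{j,0})$, for $1\le j\le c$ and $2\le i<k_j$, are algebraically independent over $\mathbb Q$.

The assumption holds for Lebesgue-almost every choice of the sets. It allows $0\in A_j$, and it is vacuous for two-element sets.

**Theorem 1.** *Under Assumption 1, let $J$ be a set of $n\ge1$ features, let $a_j\ne0$ for $j\in J$, let $t\in\mathbb R$, and put*

$$S=\Big\{w\in\prod_{j\in J}A_j:\ \sum_{j\in J}a_jw_j=t\Big\}.$$

1. *We have $|S|\le\binom n{\lfloor n/2\rfloor}$. Hence any predictor, linear or not, that uses exactly the features in $J$ has coverage at most $\binom n{\lfloor n/2\rfloor}/\prod_{j\in J}k_j$. For almost every choice of the sets, a linear predictor attains this coverage.*
2. *If $n\ge4$ and $|S|=\binom n{\lfloor n/2\rfloor}$, there are $\alpha_j\neq\alpha'_j$ in $A_j$ such that*
$$S=\Big\{w\in\prod_{j\in J}\{\alpha_j,\alpha_j'\}:\ \|w-\alpha\|_0=\lfloor n/2\rfloor\Big\}.$$
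3. *For every $w^{\rm ref}\in\mathbb R^J$ and every integer $0\le\delta\le n/2$, at most $\binom n\delta$ points of $S$ satisfy $\|w-w^{\rm ref}\|_0\le\delta$. This bound is also sharp.*

Freezing $n$ features retains one weight pattern. Theorem 1 says that the best cell retains $\Theta(2^n/\sqrt n)$ patterns, however many are available. The proof differentiates the equation of the hyperplane with respect to the ratios $\theta_{j,i}$. This shows that every function of a single weight is affine on $S$, as it would be on a Boolean cube.

**Remark 1.** The oracle of Choraria et al. accepts a Hamming *ball* around a reference environment. When all sets have size $k$, the ball contains $\sum_{i\le\delta}\binom ni(k-1)^i$ patterns. By part 3, a predictor using all $n$ features is invariant on at most $\binom n\delta$ of them. A Hamming *sphere*, with one alternative value per feature, has exactly this size and lies on a hyperplane.

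### 3.3 Partitioning and Partial Invariance

We now partition all of $\Omega$ and apply P-IRM on each cell. Meta-information tells us which cell $\mathbf C$ contains the test environment $\mathbf W$. Let $K(D)$ be the least number of cells for which the average excess risk $\mathbb E\|\mathbf W-\Phi_{\mathbf C}\|^2$ is at most $D$. Thus $\log K(D)$ measures the meta-information needed to reach risk $D$. Define $K_{\rm frz}(D)$ in the same way, except that each cell's predictor keeps the weights that are constant on the cell and sets the others to zero.

A *description* of the weight $\mathbf w_j$ is a finitely valued random pair $\mathbf v_j=(\mathbf b_j,\mathbf B_j)$. Here $\mathbf b_j$ is a real estimate and $\mathbf B_j$ is a list with $\mathbf w_j\in\mathbf B_j\subseteq A_j$. The description has *order $q$* if $|\mathbf B_j|\le q$ whenever $\mathbf b_j\neq0$. Define

$$\mathcal R_q(D)=\inf\Big\{\sum_{j}I(\mathbf w_j;\mathbf v_j):\ \text{each }\mathbf v_j\text{ has order }q,\ \ \sum_j\mathbb E(\mathbf w_j-\mathbf b_j)^2\le D\Big\}.$$

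For $q=k$ the lists impose nothing, and $\mathcal R_k$ is Shannon's rate–distortion function.

**Theorem 2.** *Suppose that $A_j\subset[-1,1]$ and that distinct elements of each $A_j$ differ by at least $\Delta>0$. For $D\ge0$ and $0<\varepsilon\le1$, the bounds*

$$\log K(D)\ge\mathcal R_q(D),$$

$$\log K(D+\varepsilon)\le\mathcal R_q(D)+O\Big(\log k\,\sqrt{c\log\tfrac{4c}{\varepsilon}}+\log\tfrac{4c}{\varepsilon\Delta}\Big)$$

*hold, with an absolute implied constant, in each of the following cases:*

1. *$q=2$, under Assumption 1;*
2. *$q=k$, if every $A_j\subset\Delta\mathbb Z$;*
3. *$q=1$, for arbitrary sets, with $K_{\rm frz}$ in place of $K$.*

For generic weights, the cost is thus the same as if each cell had to narrow every weight it uses down to two candidates. Freezing narrows it to one. For lattice weights, invariance costs nothing to first order beyond ordinary quantization. By Lemma 1, the lower bounds on $K$ apply to all predictors that are invariant on their cells, including those of the conditioning variant of P-IRM.

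**Corollary 1.** *Suppose that all $k_j=k$ and that all weights have magnitude at least $m>0$. For $1\le q\le k$,*

$$\mathcal R_q(D)\ge(c-D/m^2)\log(k/q).$$

*If $D\ge\sum_j\operatorname{Var}\mathbf w_j$, then also $\mathcal R_q(D)\le c\log(k/q)$.*

### 3.4 Partial Invariance in Practice

A finite penalty enforces (1) only approximately. For $0<\eta\le1$, let $\rho(\eta)$ be the largest fraction of $\Omega$ on which a single linear predictor satisfies

$$\big|\langle\Phi,W\rangle-\|\Phi\|^2\big|\le\eta. \tag{3}$$

The maximum is over predictors that use every feature non-negligibly, in the sense that $\min_j|\Phi_j|\ge c^{-12}$. Any larger fixed exponent would serve equally well.

**Theorem 3.** *Fix $k\ge3$. Draw the $k$ elements of every $A_j$ independently from densities on $[-1,1]$ that are bounded by a constant. Let $c\to\infty$ and $\eta=\eta(c)$. With probability tending to one,*

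$$\rho(\eta)=\begin{cases}\eta^{\frac{k-2}{k-1}+o(1)} & \text{if }\ \log c\ll\log(1/\eta)\ll c,\\[4pt] (2/k)^{c+o(c)} & \text{if }\ \log(1/\eta)\gg c,\end{cases}$$

*where $x\ll y$ means $x/y\to0$.*

The pigeonhole principle alone suggests coverage of about $\eta$. The optimal predictor does better by tuning its coefficients so that all the rescaled weight sets nearly align with one lattice. Choraria et al. read the cardinality of $A_j$ as a measure of how far feature $j$ is from being invariant. The exponent $(k-2)/(k-1)$ makes that reading quantitative.

## 4 Examples

The numbers in this section are exact counts or consequences of the theorems. No simulations were run.

**Cell size.** The table counts the weight patterns on which a predictor using $n$ three-valued features is invariant.

| $n$ | All patterns | Freezing | Best cell, generic sets | Equal coefficients, common progression |
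|---|---|---|---|---|
| 2 | 9 | 1 | 2 | 3 |
| 4 | 81 | 1 | 6 | 19 |
| 6 | 729 | 1 | 20 | 141 |
| 10 | 59,049 | 1 | 252 | 8,953 |

**Number of cells.** Let every $A_j$ be $\{0.4,0.5,0.6\}$. IRM on all of $\Omega$ returns the zero predictor, while ERM has excess risk $c/150$. We take the slightly larger target $D=0.007c$.

Grouping environments by $\sum_jw_j$ meets this target, by Lemma 1 with $b=(\frac12,\dots,\frac12)$. Now perturb every element independently and uniformly by at most $0.001$. Assumption 1 holds almost surely, each variance stays below $0.0069$, and Corollary 1 applies with $m=0.399$.

| Method | Cells needed |
|---|---|
| Optimal partition, original sets | at most $2c+1$ |
| Optimal partition, perturbed sets | between $1.5^{0.95c}$ and $1.5^{c+o(c)}$ |
| Freezing, either family of sets | between $3^{0.95c}$ and $3^c$ |

At $c=100$, the perturbation raises the requirement from at most $201$ cells to more than $5\times10^{16}$.

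## 5 Discussion

Freezing features can be exponentially wasteful, but for generic weights the best alternative saves only one bit per feature. Larger savings require algebraic relations among the weights or a relaxed constraint.

Our results concern population risks and causal features, so they do not address the removal of spurious features. Theorem 2 proves that good partitions exist but gives no efficient way to find them. It also concerns the exact constraint, and Theorem 3 shows that cells can be far larger unless the tolerance is exponentially small.

We have not determined $\rho(\eta)$ when $\log(1/\eta)$ is proportional to $c$. Our constructions give $\rho(\eta)\ge c^{-O(1)}\max\{\eta^{(k-2)/(k-1)},(2/k)^c\}$ for every $\eta$. We conjecture that this is tight up to a factor $e^{o(c)}$.

## Appendix: Proofs

We use four classical facts.

- **Derivations.** In characteristic zero, a derivation of a field extends to every algebraic extension.
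- **Gottlieb (1966).** For $1\le d\le n$, the inclusion matrix between the $(d-1)$-subsets and the $d$-subsets of an $n$-set has full rank over $\mathbb R$.
- **Sperner (1928).** The only antichains of $\binom n{\lfloor n/2\rfloor}$ subsets of an $n$-set are the complete layers of rank $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$.
- **Dirichlet.** Given $d$ real numbers and an integer $M\ge1$, there is an integer $1\le m\le M^d$ whose product with each of them is within $1/M$ of an integer.

### A.1 Proof of Lemma 1

Let $V$ be the space of vectors $b$ for which $\langle b,\cdot\rangle$ is constant on $C$. The affine hull of $C$ is a translate of $V^\perp$, so every $W\in C$ has orthogonal projection $\Phi_C$ onto $V$. This gives $\|W-\Phi_C\|\le\|W-b\|$ for $b\in V$. It also gives $\langle\Phi_C,W\rangle=\|\Phi_C\|^2$, so $\Phi_C$ is invariant on $C$.

Let $f$ be any predictor that is invariant on $C$. By (2), its excess risk at $W\in C$ is $\|W\|^2-\mathbb Ef^2$. Equation (2) extends to the affine hull, and in particular to $\Phi_C$. Hence

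$$\mathbb E\big(f(\mathbf X)-\langle\Phi_C,\mathbf X\rangle\big)^2=\|\Phi_C\|^2-\mathbb Ef^2 .$$

At every $W\in C$, the risk of $f$ exceeds that of $\Phi_C$ by exactly this nonnegative amount. ∎

### A.2 Proof of Theorem 1

Take $J=\{1,\dots,n\}$ and assume $S\ne\emptyset$.

**Lemma 2.** *Every function of a single coordinate $w_j$ agrees on $S$ with an affine function of $w$.*

*Proof.* An affine change in each coordinate preserves affine functions and keeps the coefficients nonzero. We may therefore assume that $A_i=\{0,1,\theta_{i,2},\dots,\theta_{i,k_i-1}\}$ for all $i$.

Let $\mathbb F\subset\mathbb R$ be the field generated by the ratios, the $a_i$ and $t$. Extend the ratios to a transcendence basis of $\mathbb F$. Fix $\theta\in A_j\setminus\{0,1\}$. Partial differentiation with respect to $\theta$ extends to a derivation $\partial$ of $\mathbb F$. It sends $\theta$ to $1$, and it sends $0$, $1$ and every other ratio to $0$.

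For $w\in S$, apply $\partial$ to $\sum_ia_iw_i=t$. We obtain

$$a_j\,\mathbf 1[w_j=\theta]=\partial t-\sum_i(\partial a_i)\,w_i .$$

Since $a_j\ne0$, this indicator is affine on $S$. These indicators, together with $1$ and $w_j$, span all functions of $w_j$. ∎

**The bound in part 1.** Put $x_j=a_jw_j$. Let $F_d$ be the space of functions on $S$ given by polynomials of degree at most $d$, with $F_{-1}=0$. By interpolation, $F_d=\mathbb R^S$ for large $d$. So the graded algebra

$$G=\bigoplus_{d\ge0}G_d,\qquad G_d=F_d/F_{d-1},$$

has dimension $|S|$. It is generated by the classes $z_j\in G_1$ of the $x_j$.

Lemma 2 gives $z_j^2=0$, and the equation of the hyperplane gives $\sum_jz_j=0$. Thus $G$ is a graded quotient of $\mathcal B/\ell\mathcal B$, where

$$\mathcal B=\mathbb R[z_1,\dots,z_n]/(z_1^2,\dots,z_n^2),\qquad \ell=z_1+\dots+z_n .$$

In the monomial bases, multiplication by $\ell$ from $\mathcal B_{d-1}$ to $\mathcal B_d$ is Gottlieb's inclusion matrix. Therefore

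$$\dim G_d\le\dim(\mathcal B/\ell\mathcal B)_d=\max\Big\{0,\binom nd-\binom n{d-1}\Big\}. \tag{4}$$

Summing over $d$ gives $|S|\le\binom n{\lfloor n/2\rfloor}$. The coverage bound follows from (2).

**Part 2.** If equality holds, then $\mathcal B/\ell\mathcal B\to G$ is an isomorphism. Fix $j$. By Lemma 2, $x_j^2=\lambda(x)+\text{const}$ on $S$ for some linear form $\lambda$. On $S$, the product $x_j\lambda(x)$ is then a function of $x_j$ alone, so it is affine as well. Hence $z_j\lambda(z)=0$ in $G_2$. This means that $z_j\lambda=\ell\mu$ in $\mathcal B$ for some linear form $\mu$.

Set $z_j=0$ in this identity. In the remaining $n-1\ge3$ variables, multiplication by their sum is injective on linear forms, by Gottlieb's theorem. Thus $\mu=\sigma z_j$ for a scalar $\sigma$. Now $z_j(\lambda-\sigma\ell)=0$ in $\mathcal B$, which forces $\lambda=\sigma\ell+\tau z_j$ for a scalar $\tau$.

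Since $\sum_ix_i$ is constant on $S$, we get $x_j^2=\tau x_j+\text{const}$ on $S$. Each coordinate therefore takes at most two values, and $S\subseteq\prod_j\{\alpha_j,\alpha'_j\}$. Choose the labels so that $a_j(\alpha'_j-\alpha_j)>0$. The sets $\{j:w_j=\alpha'_j\}$, for $w\in S$, then form an antichain. By Sperner's theorem they form a middle layer. Exchanging $\alpha$ and $\alpha'$ if necessary gives the claim.

**Part 3.** Choose a family $\mathcal T$ of subsets of $J$ such that the monomials $\prod_{j\in T}z_j$, for $T\in\mathcal T$, form a basis of $G$. The functions

$$\prod_{j\in T}a_j(w_j-w_j^{\rm ref}),\qquad T\in\mathcal T,$$

have these monomials as their classes, so they form a basis of $\mathbb R^S$. Their evaluation matrix is invertible, so some term in the expansion of its determinant is nonzero. That term gives a bijection $T:S\to\mathcal T$ with

$$T(w)\subseteq\{j:w_j\ne w_j^{\rm ref}\}\qquad\text{for all }w\in S. \tag{5}$$

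Points within distance $\delta$ of $w^{\rm ref}$ are sent to sets of size at most $\delta$. By (4), $\mathcal T$ contains $\sum_{d\le\delta}\dim G_d\le\binom n\delta$ such sets.

**Sharpness.** Take $a_j=1/(u_{j,1}-u_{j,0})$ and $t=\delta+\sum_ja_ju_{j,0}$. The hyperplane contains all $\binom n\delta$ points of $\prod_j\{u_{j,0},u_{j,1}\}$ at distance $\delta$ from $(u_{j,0})_j$. For almost every choice of the sets, $t\neq0$. The predictor $\Phi=ta/\|a\|^2$ then uses exactly the features in $J$ and is invariant on this hyperplane. Taking $\delta=\lfloor n/2\rfloor$ completes part 1. ∎

### A.3 Proof of Theorem 2

A cell may contain many values of each weight. The next lemma shows that its entropy is nevertheless controlled by lists of size two.

**Lemma 3.** *Let $S$ be as in Theorem 1, and let $\mathbf w$ be any random point of $S$. There are random sets $\mathbf B_j\subseteq A_j$, with $\mathbf w_j\in\mathbf B_j$ and $|\mathbf B_j|\le2$, such that $H(\mathbf w)\le\sum_jH(\mathbf w_j\mid\mathbf B_j)$.*

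*Proof.* Let $w_j^{\rm ref}$ be a most likely value of $\mathbf w_j$, and let $p_j$ be its probability. By (5), $\Pr(j\in T(\mathbf w))\le1-p_j$. Since $T$ is injective, subadditivity gives

$$H(\mathbf w)=H(T(\mathbf w))\le\sum_jh\big(\min\{\tfrac12,1-p_j\}\big).$$

It remains to couple $\mathbf w_j$ with a list so that $H(\mathbf w_j\mid\mathbf B_j)$ equals the $j$th summand.

- If $p_j=1$, take $\mathbf B_j=\{w_j^{\rm ref}\}$.
- If $\frac12\le p_j<1$, pair $w_j^{\rm ref}$ with a value drawn from the law of $\mathbf w_j$ conditioned on $\mathbf w_j\ne w_j^{\rm ref}$. Select $w_j^{\rm ref}$ from this pair with probability $p_j$, and the other value otherwise.
- If $p_j<\frac12$, divide a circle of length one into arcs whose lengths are the probabilities of the values. A uniformly random pair of antipodal points lies in two different arcs. List the two corresponding values and select one by a fair coin.

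In each case the selected value has the law of $\mathbf w_j$ and the required conditional entropy. ∎

**Lower bound.** Consider a partition with $K$ cells and excess risk at most $D$. Let $\mathbf b$ be the weight vector of the predictor on $\mathbf C$. Condition on $\mathbf C=C$, let $J$ be the support of $\mathbf b$, and put $\mathbf B_j=A_j$ for $j\notin J$. For $j\in J$, choose the lists as follows.

- In case 1, the weights indexed by $J$ lie on the hyperplane (2), whose coefficients on $J$ are nonzero. Apply Lemma 3 to their conditional law.
- In case 2, take $\mathbf B_j=A_j$.
- In case 3, take the singleton containing the frozen weight.

Then $\mathbf v_j=(\mathbf b_j,\mathbf B_j)$ has order $q$, and $\sum_j\mathbb E(\mathbf w_j-\mathbf b_j)^2\le D$. In all three cases,

$$H(\mathbf W\mid\mathbf C)\le\sum_jH(\mathbf w_j\mid\mathbf C,\mathbf B_j)\le\sum_jH(\mathbf w_j\mid\mathbf v_j).$$

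The weights are independent, so

$$\log K\ge H(\mathbf W)-H(\mathbf W\mid\mathbf C)\ge\sum_jI(\mathbf w_j;\mathbf v_j)\ge\mathcal R_q(D).$$

**Upper bound.** Choose feasible descriptions with total information $\mathcal I\le\mathcal R_q(D)+1$. Make the pairs $(\mathbf w_j,\mathbf v_j)$ independent across $j$, and write $\mathbf V=(\mathbf v_j)_j$. Put $\kappa=\varepsilon/(8c)$ and $\gamma=\varepsilon/(4c)$.

*Step 1: rounding.* For each value $v=((b_j,B_j))_j$, define a vector $b'$ as follows. Clip $b_j$ to $[-1,1]$, and then round it toward zero. In case 1 with $B_j=\{u,u'\}$ of size two, round to a multiple of $\kappa\Delta/|u-u'|$. Otherwise round to a multiple of $\kappa$. Zero entries stay zero, and each rounding error is at most $\kappa$. Hence

$$\|W-b'\|^2\le\|W-b\|^2+4c\kappa\qquad\text{for all }W\in\Omega .$$

On the box $\prod_jB_j$, any two values of $\langle b',W\rangle$ differ by a multiple of $\kappa\Delta$. They lie in $[-c,c]$, so there are at most $1+2c/(\kappa\Delta)$ of them.

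*Step 2: concentration.* Let $\Lambda(W,v)=\Pr(v\mid W)/\Pr(v)$. Then

$$\log\Lambda(\mathbf W,\mathbf V)=\sum_j(\log k_j-\mathbf Y_j),\qquad \mathbf Y_j=-\log\Pr(\mathbf w_j\mid\mathbf v_j)\ge0,$$

and this sum has mean $\mathcal I$. Since $\Pr(\mathbf Y_j>\log k+s)\le e^{-s}$, we have $\mathbb E\mathbf Y_j^2\le(\log k+2)^2$. The Chernoff bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives $\Pr(\Lambda>L)\le\gamma$ for

$$\log L=\mathcal I+(\log k+2)\sqrt{2c\log(1/\gamma)} .$$

*Step 3: covering.* Draw $N=\lceil L/\gamma\rceil$ independent codewords from the law of $\mathbf V$. For each $W$, put $p=p(W)=\Pr(\Lambda\le L\mid W)$. With probability $1-p$, leave $W$ unassigned. Otherwise scan the codewords in order, accept $v$ with probability $\mathbf 1[\Lambda(W,v)\le L]\,\Lambda(W,v)/L$, and assign $W$ to the first codeword accepted. An assigned $W$ lies in the box of its codeword.

Averaged over the codewords, each trial succeeds with probability $p/L$. The probability that $W$ is assigned the value $v$ is therefore at most

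$$p\sum_{i<N}(1-p/L)^i\,\frac{\Pr(v\mid W)}{L}\le\Pr(v\mid W).$$

The probability that $W$ stays unassigned is $1-p+p(1-p/L)^N\le1-p+L/N$. Its average over $W$ is at most $2\gamma$.

Charge $\|W-b'\|^2$ to an assigned environment and $c$ to an unassigned one. The expected average charge is at most $D+4c\kappa+2c\gamma=D+\varepsilon$. Fix an outcome whose average charge is no larger.

*Step 4: the partition.* Group the assigned environments by codeword and by the value of $\langle b',W\rangle$. Put the unassigned ones in one further cell. By Lemma 1, applied with $b'$ or with $0$, the excess risk of each environment is at most its charge. In case 3 the same holds for the freezing predictor, because $b'$ is supported on weights that are constant on the cell.

There are at most $1+N(1+2c/(\kappa\Delta))$ cells. Taking logarithms gives the claim. ∎

### A.4 Proof of Corollary 1

A description of order $q$ satisfies

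$$I(\mathbf w_j;\mathbf v_j)\ge\Pr(\mathbf b_j\ne0)\log(k/q),\qquad \mathbb E(\mathbf w_j-\mathbf b_j)^2\ge m^2\Pr(\mathbf b_j=0).$$

Summing over $j$ proves the lower bound. For the upper bound, take $\mathbf b_j=\mathbb E\mathbf w_j$, and let $\mathbf B_j$ be a uniformly random $q$-subset of $A_j$ containing $\mathbf w_j$. ∎

### A.5 Proof of Theorem 3

Put $\beta=(k-2)/(k-1)$. Implied constants depend only on $k$ and the density bound, and $c$ is large. Probabilities refer to the draw of the sets.

**Lower bounds.** With probability $1-O(1/c)$, all gaps within each $A_j$ are at least $c^{-2}$. Write $d_j=u_{j,1}-u_{j,0}$.

First use the sharpness construction of A.2 with $\delta=\lfloor c/2\rfloor$ or $\delta=\lfloor c/2\rfloor+1$. One of these choices has $|t|\ge\frac12$. Since $\frac12\le|a_j|\le c^2$, its predictor has $|\Phi_j|\ge c^{-5}/4$. Hence $\rho(\eta)\ge c^{-O(1)}(2/k)^c$.

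For the other bound, let $M=\lceil(c^4/\eta)^{1/(k-1)}\rceil$ and $Q=M^{k-2}$. Dirichlet's theorem gives integers $1\le m_j\le Q$ such that every $m_j\theta_{j,i}$ is within $1/M$ of an integer. Conditionally on $u_{j,0}$ and $u_{j,1}$, a fixed positive integer has this property with probability $O(M^{-(k-2)})=O(1/Q)$. So with probability $1-O(1/c)$, all $m_j\ge Q/c^2$.

Put $a_j=m_j/(Qd_j)$, so that $c^{-2}/2\le|a_j|\le c^2$. Each $a_j(u_{j,i}-u_{j,0})$ is within $1/(QM)\le\eta c^{-4}$ of $Q^{-1}\mathbb Z$. Thus every $\langle a,W\rangle$ lies in $[-c^3,c^3]$ and within $\eta c^{-3}$ of one fixed translate of $Q^{-1}\mathbb Z$.

Changing $w_1$ alone changes $\langle a,W\rangle$ by at least $c^{-4}/2$. Hence at least half of the environments have $|\langle a,W\rangle|\ge c^{-4}/4$. By the pigeonhole principle, one of them has a value $t$ such that $|\langle a,W\rangle-t|\le2\eta c^{-3}$ on a fraction at least $1/O(c^3Q)$ of $\Omega$.

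Let $\Phi=ta/\|a\|^2$. Then $|\Phi_j|\ge c^{-11}/8$ and $|t|/\|a\|^2\le\sqrt c/\|a\|\le2c^2$. On the environments just found, the left side of (3) is at most $4\eta/c$. Therefore $\rho(\eta)\ge c^{-O(1)}\eta^\beta$.

**Discretization.** If (3) holds for some $W$, then $\|\Phi\|\le\sqrt c+1$. Round the coordinates of $\Phi$ away from zero to multiples of $\eta$. The result $\Phi'$ lies in $\Gamma^c$, where

$$\Gamma=\{x\in\eta\mathbb Z:\ c^{-12}\le|x|\le\sqrt c+2\},\qquad|\Gamma|\le c^{O(1)}/\eta .$$

With $t=\|\Phi\|^2$ and $\xi=2c\eta$, condition (3) implies $|\langle\Phi',W\rangle-t|\le\xi$.

**Upper bound when $\log c\ll\log(1/\eta)\ll c$.** Fix $0<\varepsilon<\beta$ and put $\rho_0=\eta^{\beta-\varepsilon}$. Suppose that an admissible $\Phi$ satisfies (3) on a fraction at least $\rho_0$ of $\Omega$. We first derive a consequence for the sets, and then show that it is unlikely.

With the sets held fixed, let $\varphi_P$ be the density of $\sum_{j\in P}\Phi'_j\mathbf w_j$ plus an independent uniform variable on $[-\xi,\xi]$. Split the features into fixed halves $P_1,P_2$, each of size at least $\lfloor c/2\rfloor$. The sum of two such uniform variables has density at least $1/(4\xi)$ on $[-\xi,\xi]$. By Cauchy–Schwarz,

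$$\frac{\rho_0}{4\xi}\le(\varphi_{P_1}*\varphi_{P_2})(t)\le\|\varphi_{P_1}\|_2\,\|\varphi_{P_2}\|_2 .$$

Convolution with a probability measure does not increase the $L^2$ norm. So for one half $P_*$, we have $\|\varphi_P\|_2^2\ge\rho_0/(4\xi)$ for every $P\subseteq P_*$.

Start from $P=\emptyset$, for which $\|\varphi_P\|_2^2=1/(2\xi)$. As long as some feature of $P_*\setminus P$ would multiply this squared norm by at most $1-k^{-2}$, add it to $P$. The process stops with

$$|P|\le s:=\lceil k^2\log(2/\rho_0)\rceil=o(c).$$

Let $g(x)=\int\varphi_P(y)\varphi_P(y+x)\,dy$. This function is even and nonnegative, has integral one, and is at most $g(0)=\|\varphi_P\|_2^2$. The set $Z=\{x:g(x)>g(0)/2\}$ therefore has measure at most $8\xi/\rho_0$.

For $j\in P_*\setminus P$, the stopping rule gives

$$k^{-2}\sum_{i,i'}g\big(\Phi'_j(u_{j,i}-u_{j,i'})\big)=\|\varphi_{P\cup\{j\}}\|_2^2>(1-k^{-2})\,g(0).$$

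If one term with $i\ne i'$ were at most $g(0)/2$, then by symmetry two would be, and this inequality would fail. Hence

$$\Phi'_j(u_{j,i}-u_{j,0})\in Z\qquad\text{for all }1\le i<k\text{ and }j\in P_*\setminus P. \tag{6}$$

Now fix $P_*$, $P$ and $(\Phi'_j)_{j\in P}$. There are at most $2(1+c|\Gamma|)^s\le2\eta^{-2s}$ choices. Condition on the sets $A_j$ with $j\in P$. These data determine $Z$, and we need only consider outcomes where its measure is at most $8\xi/\rho_0$.

For each remaining $j\in P_*$, the probability that some $\Phi'_j\in\Gamma$ satisfies (6) is at most

$$|\Gamma|\,\big(c^{O(1)}\xi/\rho_0\big)^{k-1}\le c^{O(1)}\eta^{(k-1)\varepsilon}\le\eta^\varepsilon .$$

These events are conditionally independent. Consequently

$$\Pr\big(\rho(\eta)\ge\rho_0\big)\le2\,\eta^{\,\varepsilon(\lfloor c/2\rfloor-s)-2s}\longrightarrow0 .$$

Since $\varepsilon$ is arbitrary, $\rho(\eta)\le\eta^{\beta-o(1)}$ with probability tending to one.

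**Upper bound when $\log(1/\eta)\gg c$.** Fix $0<\varepsilon<1$ and put $r=\lceil(1+\varepsilon)c\rceil$. Since $\rho$ is monotone, it suffices to treat $\eta=k^{-(2+1/\varepsilon)c}$.

Encode an environment by its zero–one vector $(\mathbf 1[w_j=u_{j,i}])_{j,i}$. An affine space of dimension $d$ projects injectively onto some $d$ coordinates, so it contains at most $2^d$ zero–one vectors (Odlyzko 1988). Thus, if (3) holds on more than $2^{r-1}$ environments, some $r+1$ of them, $W^0,\dots,W^r$, have affinely independent encodings. They satisfy

$$|\langle\Phi',W^l-W^0\rangle|\le2\xi,\qquad l=1,\dots,r. \tag{7}$$

Fix $\Phi'$ and the encodings. The inner products in (7) are linear forms in the independent variables $\Phi'_ju_{j,i}$, whose densities are at most $c^{O(1)}$. Their coefficient matrix is integral and has rank $r$, so it has an $r\times r$ minor of absolute value at least one. Conditioning on the variables outside this minor shows that (7) has probability at most $(c^{O(1)}\eta)^r$.

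A union bound over $\Phi'$ and the encodings gives total probability at most

$$|\Gamma|^c\,k^{c(r+1)}\,\big(c^{O(1)}\eta\big)^r\le k^{-\varepsilon c^2+o(c^2)}\longrightarrow0 .$$

So $\rho(\eta)\le2^{(1+\varepsilon)c}/k^c$ with probability tending to one. Since $\varepsilon$ is arbitrary, the proof is complete. ∎
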